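# A Global Optimality Check for Nonconvex Compressive Sensing MRI, with a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep optimization methods for Compressive Sensing MRI (CS-MRI) often control a network with a first-order check. For the nonconvex $\ell_p$ model, $0<p<1$, this guarantees only a critical point. We ask how many random k-space samples are needed to check *global* optimality efficiently. We give a polynomial-time check that is correct for every mask, data vector and candidate. Consider an $N$-pixel image with $s$ nonzero coefficients, each above a constant multiple of the shrinkage scale, observed with suitably bounded noise. The global minimizer is then found and certified from $O(s^{2-p/2}\log N)$ random Fourier samples, with one more logarithm for Haar wavelets. Coherence-based tests need order $s^2$ samples.

The exponent $2-p/2$ is optimal for low-degree tests. For pixel sparsity, $s^{1+\varepsilon}\le m\le s^{2-p/2-\varepsilon}$ samples and $N$ a large power of $m$, we construct masks on which the true image is suboptimal by a constant factor. No test of degree up to a small power of $m$ separates them from uniformly random masks, on which the same image is nearly optimal and easy to recover. Extending this barrier to all polynomial-time checks remains conjectural.

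## 1 Introduction

Magnetic Resonance Imaging acquires k-space slowly, and CS-MRI shortens the scan by measuring only $m$ Fourier coefficients of an image with $N$ pixels. The data are

$$y=M\alpha^\circ+e,$$

where $\alpha^\circ\in\mathbb R^N$ holds the coefficients of the image in an orthonormal basis and $e$ is noise. The matrix $M\in\mathbb C^{m\times N}$ combines the basis, the Fourier transform and the mask. A standard nonconvex reconstruction model minimizes

$$\Phi(\alpha)=\tfrac12\|M\alpha-y\|^2+\lambda\|\alpha\|_p^p,\qquad 0<p<1. \tag{1}$$

We use the separable form $\|\alpha\|_p^p=\sum_j|\alpha_j|^p$ of the penalty.

Liu et al. (2019) insert a trained network into a proximal scheme for the $\ell_p$ model. They reject proposals that fail a first-order test, with the aim of reaching the desired solution whatever the network does. Their guarantee is convergence to a critical point. For (1) this says little, since even $\alpha=0$ is a local minimizer for every $y$.

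We study the question behind their test: **can an efficient check confirm that a proposed image actually solves (1)?** For $p=1$, convex duality does so at any sampling rate. For $p<1$ we find a threshold at $m\approx s^{2-p/2}$, which is $s^{1.6}$ for their choice $p=0.8$.

### 1.1 Related Works

Global minimizers of concave penalties are accurate under restricted isometry or restricted eigenvalue assumptions (Chartrand and Staneva 2008; Zhang and Zhang 2012). Such assumptions hold for most random masks, but no efficient method is known to verify them near the optimal sampling rate. Minimizing (1) is NP-hard in general (Chen et al. 2014).

Gribonval, Figueras i Ventura and Vandergheynst (2006) test the optimality of a sparse approximation using coherence, which requires $m\gtrsim s^2$. The verifiable conditions of Juditsky and Nemirovski (2011) have the same limit. Pilanci, Wainwright and El Ghaoui (2015) certify a different model, which has a ridge term. Explicit restricted isometries beyond the quadratic limit exist (Bourgain et al. 2011; Kümmerle and Mixon 2026), but they do not verify a mask that was drawn at random.

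Wang, Berthet and Plan (2016) and Ding et al. (2021) give evidence that certifying restricted isometry is hard for $m\ll s^2$. Ding et al. hide a sparse near-kernel vector in a Gaussian matrix, following the quiet planting method of Bandeira, Kunisky and Wein (2020). They note that their proof relies on Gaussianity. We borrow this strategy, but must carry it out inside the Fourier ensemble. Our question also concerns one candidate rather than all sparse vectors, and it has a different exponent.

### 1.2 Contributions

- We give a deterministic polynomial-time check of global optimality for (1). It assumes nothing about the mask, the noise or the network (Theorem 1).
- For a fixed sparse image with sufficiently large nonzero coefficients and sufficiently small noise, about $s^{2-p/2}$ random samples suffice to find and certify the minimizer (Theorem 2). To our knowledge this is the first subquadratic certificate for (1) with random masks.
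- For pixel sparsity and $N$ a large power of $m$, we prove a low-degree lower bound with the same exponent. It applies even to certifying optimality within a constant factor (Theorem 3).

## 2 Our Paradigm for Certified CS-MRI

Dividing $\alpha$ and $y$ by $\lambda^{1/(2-p)}$ reduces (1) to $\lambda=1$. We assume $\lambda=1$ from now on, so amplitudes are measured in units of this shrinkage scale. We write $G=\operatorname{Re}(M^*M)$, and $M_{a,S}$ for row $a$ of $M$ restricted to a set $S$.

**Data-driven Module.** Any procedure may propose a candidate $\alpha\ne0$. An example is the iteration of Liu et al. with an arbitrary network.

**Global Optimality Module.** Let $S=\operatorname{supp}\alpha$, $s=|S|$, $r=y-M\alpha$ and $c=\operatorname{Re}(M^*r)$. Define $h_{a,j}=\operatorname{Re}(\overline{M_{a,S}}\,M_{aj})\in\mathbb R^S$, and compute

$$\mu=\max_{j,k}|(G-I)_{jk}|,\qquad \kappa=\max_a\|M_{a,S}\|^2,\qquad \nu=\max_{j,k\notin S}\Big|\sum_{a\ne b}\langle h_{a,j},h_{b,k}\rangle\Big|.$$

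Put $\mu_0=s^{p/4-1}/100$. The check **accepts** $\alpha$ if

$$G_{SS}\succeq\tfrac34I,\qquad \kappa\le\tfrac14,\qquad \mu\le\mu_0,\qquad \nu\le\sqrt s\,\mu_0^2, \tag{2}$$

$$\min_{j\in S}|\alpha_j|\ge32,\qquad \|r\|\le2\sqrt s,\qquad \max_{j\notin S}|c_j|\le s^{3/4}\mu_0. \tag{3}$$

It also reports the stationarity residual

$$\tau=\big\|\big(p\operatorname{sign}(\alpha_j)|\alpha_j|^{p-1}-c_j\big)_{j\in S}\big\|.$$

The key statistic is $\nu$. Coherence alone would bound it by about $s\mu^2$. For a random mask, cancellation over $S$ makes it smaller by a factor of about $\sqrt s$.

**Prior Module.** If the proposal fails, we build a candidate from the sparse prior. For a trial sparsity $s$, solve the Dantzig selector (Candès and Tao 2007):

$$\tilde\alpha\in\arg\min\big\{\|\alpha\|_1:\ \|\operatorname{Re}M^*(y-M\alpha)\|_\infty\le s^{-1/4}/400\big\}. \tag{4}$$

Let $S=\{j:|\tilde\alpha_j|\ge16\}$ and $\sigma_j=\operatorname{sign}\tilde\alpha_j$. Starting from $\tilde\alpha_S$, iterate on vectors supported on $S$:

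$$\alpha_S\leftarrow\alpha_S-\tfrac12\big(\operatorname{Re}M_S^*(M\alpha-y)+\psi(\alpha_S)\big),\qquad \psi_j(t)=p\,\sigma_j\max\{32,\sigma_jt\}^{p-1}. \tag{5}$$

> **Algorithm 1.** *Input:* $M$, $y$, $p$ and a tolerance $\tau_0\in(0,1)$.
> 1. If the check accepts the data-driven candidate with $\tau\le\tau_0$, return it.
> 2. For $s=1,\dots,N$, solve (4) and run $\lceil C\log(N/\tau_0)\rceil$ steps of (5). Return the result if the check accepts it with $\tau\le\tau_0$.
> 3. Otherwise return "not certified".

Here and below, $C$ denotes a sufficiently large absolute constant. Apart from the network, the algorithm uses $N$ linear programs and polynomially many real operations.

## 3 Theoretical Investigations

All proofs are in Sections 6 and 7. We first show that the check cannot be fooled.

**Proposition 1.** *Suppose that $S$ satisfies (2). Let $u,v\in\mathbb R^N$ be supported on $S$ and $S^c$, and put*

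$$E=\|M(u+v)\|^2,\qquad V=\|v\|_1,\qquad z=\mu_0Vs^{-1/4}.$$

*Then*

$$\|u\|^2\le4E+8sz^2,\qquad \tfrac18E+\|v\|_p^p\ge\tfrac{50}3\,s\min\{z,z^p\}. \tag{6}$$

**Theorem 1.** *For any $M$ and $y$, if the check accepts $\alpha$, then $\Phi(\alpha)\le\min\Phi+4\tau^2$. Every global minimizer $\alpha^*$ satisfies*

$$\|\alpha^*_S-\alpha_S\|\le16\tau,\qquad \|\alpha^*_{S^c}\|_1\le30s^{1/4}\tau^2.$$

*In particular, if $\tau=0$ then $\alpha$ is the unique global minimizer.*

Next we show that the check succeeds on random masks. A *random mask with constant $K$* has rows $m^{-1/2}\varphi(\xi_a)$, where $\xi_1,\dots,\xi_m$ are independent and identically distributed, and

$$\mathbb E\,\overline{\varphi_j}\varphi_k=\mathbf 1_{j=k},\qquad |\varphi_j|\le K.$$

Uniform frequencies with pixel sparsity give $K=1$. Power-law frequencies with density compensation and bivariate Haar wavelets give $K^2=O(\log N)$ (Krahmer and Ward 2014). For $N\ge2$, our sampling condition is

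$$m\ge C\,K^2s^{2-p/2}\log N. \tag{7}$$

**Proposition 2.** *Fix a set $S$ of size $s\ge1$ and a vector $\bar d$ supported on $S$ with $\|\bar d\|_\infty\le1$. Let $\beta=\mu_0/4$. Under (7) we have $\kappa\le1/4$, and with probability at least $1-1/N$,*

$$\mu\le\beta,\qquad \nu\le\sqrt s\,\beta^2,\qquad \|G_{SS}-I\|\le\sqrt s\,\beta,\qquad \|(G-I)\bar d\|_\infty\le\sqrt s\,\beta.$$

**Theorem 2.** *Fix $\alpha^\circ$ with $s\ge1$ nonzero entries, each of modulus at least $34$, and draw a random mask satisfying (7). With probability at least $1-1/N$, the following holds for every noise vector with*

$$\|e\|\le\sqrt s,\qquad \|\operatorname{Re}M^*e\|_\infty\le s^{-1/4}/400. \tag{8}$$

- *$\Phi$ has a unique global minimizer $\hat\alpha$, and the check accepts it with $\tau=0$.*
- *$\hat\alpha$ has the support and signs of $\alpha^\circ$, and $\|\hat\alpha-\alpha^\circ\|_\infty\le1.01$.*
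- *For every data-driven module, Algorithm 1 returns an accepted point with $\tau\le\tau_0$.*

**Remark 1.** No upper bound on the coefficients is needed, and the support is arbitrary.

We now turn to the lower bound. Take an $n\times n$ image with $4\mid n$ and $N=n^2$, and let

$$M_{a,t}=m^{-1/2}e^{-2\pi i\langle\xi_a,t\rangle/n}.$$

Let $\mathbb Q$ be the law of $m$ independent uniform frequencies. A function of the mask has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ of the $\xi_a$. For a fixed image, this includes all polynomials of degree $D$ in the real and imaginary parts of the entries of $M$ and $y=M\alpha^\circ$.

**Proposition 3.** *Fix $0<\eta\le1/16$ and $B\ge600$. Suppose that*

$$m^{600}\le N\le m^B,\qquad 4\mid s,\qquad 4\le s\le m,\qquad 0\le\omega\le\sqrt{s/m}\;m^{-\eta},$$

*and put $k=\lceil m^{1/2+\eta}\rceil$. For large $m$ there are a set $S$ of $s$ pixels and a joint law of a real image $w$ and a mask with the following properties.*

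(a) *Up to total variation $o(1)$, $w$ is generated as follows. Choose a random set of $4k$ pixels outside $S$. Given that set, $w$ is centered Gaussian, with variance $(1-\omega)/(2k)$ on those pixels, variance $2\omega/s$ on $S$, and zero elsewhere. The entries on $S$ form $s/4$ independent quadruples.*

(b) *$\mathbb E\|Mw\|^2\le8m^{-4}$.*

(c) *The law $\mathbb P$ of the mask satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O(m^{-\eta/2})\sqrt{\operatorname{Var}_{\mathbb Q}f} \tag{9}$$

*for every $f$ of coordinate degree at most $m^{\eta/150}$.*

**Theorem 3.** *For each $p\in(0,1)$ there are $c_p>0$ and $a_p\ge34$ with the following property. Fix $\varepsilon>0$ and $B\ge600$, and let $s\to\infty$ with $4\mid s$ and*

$$s^{1+\varepsilon}\le m\le s^{2-p/2-\varepsilon},\qquad m^{600}\le N\le m^B.$$

*There are a set $S$ of $s$ pixels and a law $\mathbb P$ on masks such that, for $\alpha^\circ=a\mathbf 1_S$ with any $a\in[a_p,s]$ and $y=M\alpha^\circ$:*

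- *Under $\mathbb Q$, with probability $1-o(1)$, basis pursuit returns $\alpha^\circ$ and*
$$\min\Phi\ge\Phi(\alpha^\circ)-9s\ge(1-c_p/2)\,\Phi(\alpha^\circ).$$
- *Under $\mathbb P$, with probability $1-o(1)$, we have $\min\Phi\le(1-c_p)\,\Phi(\alpha^\circ)$.*
- *Inequality (9) holds with $\eta=\varepsilon/8$ for every $f$ of coordinate degree at most $m^{\varepsilon/1200}$.*

**Remark 2.** Suppose that a check accepts only points with $\Phi(\alpha)\le(1+c_p/2)\min\Phi$, and that with high probability under $\mathbb Q$ it accepts the output of some solver. Declare the mask uniform when that output is accepted and has value at least $(1-c_p/2)\Phi(\alpha^\circ)$. Since $(1+c_p/2)(1-c_p)<1-c_p/2$, this rule distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error.

An efficient solver and check would therefore succeed where all tests of degree $m^{\Omega(1)}$ fail. This is standard evidence of hardness (Brennan et al. 2021; Ding et al. 2021). It is not a proof against all algorithms, and general forms of the low-degree conjecture have counterexamples (Buhai et al. 2025).

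**Remark 3.** Both bounds concern the same competitor. It perturbs every coefficient on $S$ by a constant factor, which can save order $sa^p$ in the penalty. It hides this change with about $\sqrt m$ new coefficients of size $as^{1/4}$, which cost $\sqrt m\,s^{p/4}a^p$. These quantities balance at $m=s^{2-p/2}$. The exponent tends to $3/2$ as $p\to1$, although certification is easy at $p=1$.

**Remark 4.** With $\omega=0$, Proposition 3 hides a $4k$-sparse near-kernel vector. For these $N$, it thus gives a low-degree barrier to certifying restricted isometry of order $m^{1/2+o(1)}$ or larger by a fixed power of $m$, for random partial Fourier matrices.

## 4 Real-world CS-MRI with Rician Noises

The check uses no noise model. The noise condition (8) of Theorem 2 holds for the usual MRI models at a constant signal-to-noise ratio.

**Proposition 4.** *Assume (7) and let $0<\vartheta<1$. Then (8) holds with probability at least $1-C\vartheta$ in each of the following cases.*

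(a) *The entries of $e$ are i.i.d. circular Gaussians, independent of the mask, with $\mathbb E\|e\|^2\le\vartheta^2s$.*

(b) *$e=Md$, where $d\in\mathbb R^N$ is independent of the mask, $\mathbb E\|d\|^2\le\vartheta^2s$ and $\mathbb E\|d\|_\infty\le\vartheta s^{-1/4}$.*

(c) *The basis is the pixel basis, $\alpha^\circ\ge0$, $m\le N$, and $y=M\sqrt{(\alpha^\circ+n_1)^2+n_2^2}$. Here $n_1,n_2$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of each other and of the mask, and $2\sigma^2N\le\vartheta^2s$.*

Case (b) allows a tail of small coefficients. Case (c) is the Rician model of Liu et al.

## 5 Conclusions

For suitably sparse images, the global optimum of the $\ell_p$ CS-MRI model can be found and verified from about $s^{2-p/2}$ random samples, whatever network is used. With polynomially fewer samples, recovery remains easy, but verification meets a low-degree barrier when $N$ is a large power of $m$.

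The results are theoretical, and the constants are not tuned for clinical image sizes. It remains open to prove the barrier for smaller $N$, for wavelet sparsity, or from a standard complexity assumption.

## 6 Supplemental Materials

### Proof of Proposition 1

We have $(Gv)_S=\sum_ah_a$, where

$$h_a=\sum_jv_jh_{a,j}=\operatorname{Re}\big(\overline{M_{a,S}}\,(Mv)_a\big).$$

Separating the terms with $a=b$ in the squared norm gives

$$\|(Gv)_S\|^2\le\kappa\|Mv\|^2+\nu V^2.$$

Since $2|\langle u,Gv\rangle|\le\frac12\|u\|^2+2\|(Gv)_S\|^2$, condition (2) yields

$$E\ge\tfrac14\|u\|^2+\tfrac12\|Mv\|^2-2\nu V^2. \tag{10}$$

Also $\nu V^2\le sz^2$, which proves the first inequality in (6).

For the second, assume $v\ne0$. By (10) and $4\nu\le\mu_0$,

$$\|v\|^2\le\|Mv\|^2+\mu V^2\le2E+2\mu_0V^2.$$

Hölder's inequality gives $V^{2-p}\le\|v\|_p^p\,\|v\|^{2(1-p)}$. Hence

$$\|v\|_p^p\ge V^{2-p}(2E+2\mu_0V^2)^{p-1}.$$

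If $\mu_0V^2>E$, the right side is at least $(\mu_0V)^p/(4\mu_0)=25sz^p$.

Otherwise it is at least $V^{2-p}(4E)^{p-1}$. With $\theta=(1-p)/(2-p)\le1/2$, we then have

$$\tfrac18E+\|v\|_p^p\ge(E/8)^\theta(\|v\|_p^p)^{1-\theta}\ge32^{-\theta}V\ge V/6.$$

Finally, $V=100s^{1+(1-p)/4}z\ge100sz$. ∎

### Proof of Theorem 1

We first show that

$$|1+t|^p\ge1+pt-t^2\qquad(t\in\mathbb R). \tag{11}$$

For $t\le-1$ the right side is negative. For $t>-1$, use $(1+t)^{1-p}\le1+(1-p)t$ and $1+(1-p)t\ge p$ to get

$$(1+t)^p\ge\frac{1+t}{1+(1-p)t}=1+pt-\frac{p(1-p)t^2}{1+(1-p)t}\ge1+pt-t^2.$$

Write a competitor as $\alpha+u+v$, with the notation of Proposition 1. Let $\Delta=\Phi(\alpha+u+v)-\Phi(\alpha)$.

*Case $z\le1$.* Apply (11) on $S$, where $|\alpha_j|^{p-2}\le1/32$. By (3), $|\langle c,v\rangle|\le sz$. Therefore

$$\Delta\ge\tfrac12E+\|v\|_p^p-sz-\tfrac1{32}\|u\|^2-\tau\|u\|.$$

The first inequality of (6) gives $\frac38E\ge\frac3{32}\|u\|^2-\frac34sz^2$. Together with the second inequality, this yields

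$$\Delta\ge\tfrac1{16}\|u\|^2-\tau\|u\|+14sz. \tag{12}$$

*Case $z>1$.* Subadditivity of $|\cdot|^p$ gives

$$\Delta\ge\tfrac12E-\|r\|\sqrt E-\|u\|_p^p+\|v\|_p^p.$$

By Hölder's inequality and (6),

$$\|u\|_p^p\le s\,(4E/s+8z^2)^{p/2}\le s+2\sqrt{sE}+3sz^p.$$

Using $\|r\|\le2\sqrt s$ and (6) again, we obtain

$$\Delta\ge\tfrac38E-4\sqrt{sE}-s+\tfrac{41}3sz^p\ge-\tfrac{32}3s-s+\tfrac{41}3s=2s.$$

Thus $\Delta\ge-4\tau^2$ in both cases. A global minimizer has $\Delta\le0$, so (12) applies to it and gives $\|u\|\le16\tau$ and $14sz\le4\tau^2$. The latter implies $V\le30s^{1/4}\tau^2$. ∎

### Proof of Proposition 2

Clearly $\kappa\le K^2s/m\le1/4$. Put $q=6\log N$. Fix an index $j$, a set $I$ of rows, and a real vector $x$ with at most $s$ nonzero entries.

The variables $\operatorname{Re}(\overline{M_{aj}}(Mx)_a)-x_j/m$ are independent and centered. Each has variance at most $K^2\|x\|^2/m^2$ and modulus at most $2K^2\sqrt s\,\|x\|/m$. Since $m\ge K^2sq$, the moment form of Bernstein's inequality gives

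$$\Big\|\sum_{a\in I}\big(\operatorname{Re}(\overline{M_{aj}}(Mx)_a)-x_j/m\big)\Big\|_{L^q}\le\beta_0\|x\|,\qquad \beta_0=C'K\sqrt{q/m}, \tag{13}$$

for an absolute constant $C'$. This controls the entries of $G-I$ and of $(G-I)\bar d$.

For $j,k\notin S$, average over a uniformly random set $I$ of rows:

$$\sum_{a\ne b}\langle h_{a,j},h_{b,k}\rangle=4\,\mathbb E_I\Big\langle\sum_{a\in I}h_{a,j},\ \sum_{b\notin I}h_{b,k}\Big\rangle.$$

For fixed $I$ the two sums are independent. Condition on the second and apply (13) with $x$ equal to it. Then apply (13) to each of its $s$ coordinates, which shows that its Euclidean norm has $L^q$ norm at most $\sqrt s\,\beta_0$. Hence the left side has $L^q$ norm at most $4\sqrt s\,\beta_0^2$.

A variable exceeds $3$ times its $L^q$ norm with probability at most $N^{-6}$. Under (7), $\beta_0\le\beta/4$. A union bound over at most $3N^2$ variables proves the first, second and fourth estimates, with failure probability at most $1/(2N)$.

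For the third, Foucart and Rauhut (2013, Theorem 12.12) show that, for $0<\delta<1$,

$$\Pr\{\|M_S^*M_S-I\|>\delta\}\le2s\exp\big(-3m\delta^2/(8K^2s)\big).$$

Take $\delta=\sqrt s\,\beta$ and pass to real parts. ∎

### Proof of Theorem 2

Let $S=\operatorname{supp}\alpha^\circ$, and define $\psi$ as in (5) using the signs of $\alpha^\circ$. Each $\psi_j$ is bounded by $1$ and is $1/32$-Lipschitz. Hence the equation $\bar d=-\psi(\alpha^\circ_S+\bar d)$ has a unique solution. It is deterministic and satisfies $\|\bar d\|_\infty\le1$.

Work on the event of Proposition 2 for this $\bar d$. On that event (2) holds. Put $b=\operatorname{Re}M^*e$ and $b_0=s^{-1/4}/400$.

*A stationary point.* The map in (5) is a contraction with factor at most $3/4$. Let $\hat\alpha=\alpha^\circ+d$ be its fixed point, so that $G_{SS}d=b_S-\psi(\hat\alpha_S)$. Subtracting the equation for $\bar d$ gives

$$G_{SS}(d-\bar d)+\psi(\alpha_S^\circ+d)-\psi(\alpha_S^\circ+\bar d)=b_S-(G_{SS}-I)\bar d.$$

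Taking the inner product with $d-\bar d$, we get $\|d-\bar d\|\le2(\sqrt s\,b_0+s\beta)$. Therefore

$$\begin{aligned}\|b-(G-I)d\|_\infty&\le b_0+\sqrt s\,\beta+\sqrt s\,\beta\,\|d-\bar d\|\\&\le b_0+\sqrt s\,\beta+2s\beta b_0+2s^{3/2}\beta^2\\&\le0.006\,s^{(p-1)/4}.\end{aligned} \tag{14}$$

The last step uses $\beta=s^{p/4-1}/400$ and $p<1$.

Outside $S$, the vector $b-(G-I)d$ equals $c$. Since $s^{3/4}\mu_0=0.01\,s^{(p-1)/4}$, the last condition of (3) holds.

On $S$, the same vector equals $d+\psi(\hat\alpha_S)$. Hence $\|d\|_\infty\le1.01$ and $\sigma_j\hat\alpha_j\ge32.99$. The clipping in $\psi$ is therefore inactive, and $\tau=0$.

Finally, $r=e-Md$ and $c_S=\psi(\hat\alpha_S)$ give

$$\|r\|^2=\operatorname{Re}\langle r,e\rangle-\langle c_S,d\rangle\le\sqrt s\,\|r\|+1.01s,$$

so $\|r\|\le1.7\sqrt s$. The check accepts $\hat\alpha$, and Theorem 1 proves the first two assertions.

*The algorithm.* Consider (4) with the true value of $s$, for which $\alpha^\circ$ is feasible. Write $\tilde\alpha-\alpha^\circ=u+v$ as before. Then $V\le\|u\|_1\le\sqrt s\,\|u\|$ and $\|G(u+v)\|_\infty\le2b_0$. It follows that $E\le4b_0\sqrt s\,\|u\|$.

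By (10), $\|u\|^2\le4E+8\nu s\|u\|^2$, and $8\nu s\le1/5$. Thus $\|u\|\le20b_0\sqrt s$ and $\|u+v\|_1\le40sb_0$. Consequently,

$$\|u+v\|_\infty\le2b_0+40s\beta b_0<1.$$

Thresholding finds $S$ and the correct signs, and (5) starts within distance $3\sqrt s$ of $\hat\alpha$.

After $\lceil C\log(N/\tau_0)\rceil$ steps, the distance is at most $\min\{10^{-3}s^{-1/4},\tau_0/2\}$. Each of $\|r\|$, $|c_j|$ and $\tau$ differs from its value at $\hat\alpha$ by at most twice this distance. The slack above shows that the iterate is accepted with $\tau\le\tau_0$. ∎

### Proof of Theorem 3

Put $\eta=\varepsilon/8$. The range of $m$ forces $\eta\le1/16$. Apply Proposition 3 with $\omega=\sqrt{s/m}\,m^{-\eta}$. This gives $S$, $\mathbb P$ and the third assertion. Note that $\Phi(\alpha^\circ)=sa^p$.

*Planted masks.* For a standard real Gaussian $g$, Taylor expansion gives

$$\mathbb E|1+\theta g|^p=1-\tfrac12p(1-p)\theta^2+O(\theta^3).$$

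Fix $\theta\in(0,1]$, depending only on $p$, for which this expectation equals $1-2c_p$ with $c_p>0$. Use the competitor $\alpha^\circ+bw$, where $b^2=\theta^2a^2s/(2\omega)$. We estimate its three contributions to $\Phi$.

- On $S$, the entries of $bw$ have variance $\theta^2a^2$. By Proposition 3(a) and Chebyshev's inequality, the penalty there is $(1-2c_p+o(1))sa^p$ with probability $1-o(1)$.
- Outside $S$, the nonzero entries have variance at most $a^2\sqrt s$, because $\omega k\ge\sqrt s$. Under the Gaussian law in (a), their expected penalty is at most $4ks^{p/4}a^p\le8s^{1-\varepsilon/4}a^p$.
- Since $b^2\le m^{3+\eta}$, Proposition 3(b) gives $\mathbb E\|bMw\|^2=o(1)$.

Markov's inequality for the last two terms proves the second assertion.

*Uniform masks.* A random partial Fourier matrix with $m\ge Cs\log^4N$ rows has restricted isometry constant $\delta_{2s}\le1/4$ with probability $1-o(1)$. This implies

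$$\|x_T\|\le\frac{\|x_{T^c}\|_1}{2\sqrt s}+2\|Mx\|\qquad(|T|\le s)$$

for all $x$, and hence exact recovery by basis pursuit (Foucart and Rauhut 2013, Theorems 12.31 and 6.13).

Let $x=\alpha-\alpha^\circ$, and let $T$ index its $s$ largest entries. Put $E=\|Mx\|^2$ and $t=\|x_T\|/\sqrt s$. Entries outside $T$ have modulus at most $t$, so

$$t\le\frac{t^{1-p}\|x_{T^c}\|_p^p}{2s}+2\sqrt{E/s}.$$

Thus either $st^p\le\|x_{T^c}\|_p^p$ or $t\le4\sqrt{E/s}$. In both cases,

$$\|x_T\|_p^p\le st^p\le\|x_{T^c}\|_p^p+s+4\sqrt{sE}.$$

The set $T$ maximizes $\|x_T\|_p^p-\|x_{T^c}\|_p^p$ among sets of size $s$. Therefore

$$\Phi(\alpha)-\Phi(\alpha^\circ)\ge\tfrac12E-s-4\sqrt{sE}\ge-9s.$$

Choose $a_p\ge34$ with $9\le c_pa_p^p/2$. ∎

### Proof of Proposition 4

In cases (a) and (b), $\mathbb E\|e\|^2\le\vartheta^2s$. By (7),

$$K\sqrt{s\log(2N)/m}\le s^{-1/4}.$$

In case (a), every column of $M$ has norm at most $K$. The Gaussian maximal inequality then gives $\mathbb E\|\operatorname{Re}M^*e\|_\infty=O(\vartheta s^{-1/4})$.

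In case (b), $\operatorname{Re}M^*e=d+(G-I)d$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\|(G-I)d\|_\infty\le2K\sqrt{2\log(2N)/m}\;\mathbb E\|Md\|=O(\vartheta s^{-1/4}).$$

Markov's inequality completes both cases.

In case (c), put $d=\sqrt{(\alpha^\circ+n_1)^2+n_2^2}-\alpha^\circ$. The triangle inequality gives $|d_j|\le(n_{1j}^2+n_{2j}^2)^{1/2}$. Hence $\mathbb E\|d\|^2\le\vartheta^2s$ and

$$\mathbb E\|d\|_\infty=O\big(\sigma\sqrt{\log(2N)}\big)=O(\vartheta s^{-1/4}).$$

The argument for (b) applies. ∎

## 7 Sampling Masks

This section proves Proposition 3. Set $L=70$, $\delta=m^{-4}$ and $\rho=m^{-1/5}$. Let $D$ be the least even integer with $D\ge m^{\eta/150}$. For large $m$, we have $D^{2L+1}\le m^\eta$ and $D^2\rho\le m^{-1/10}$.

We use two standard facts about Gaussian variables (Janson 1997).

- A polynomial $F$ of degree at most $2\ell$ in real Gaussians satisfies $\|F\|_{L^D}\le D^\ell\|F\|_{L^2}$.
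- If $X,X'$ are jointly circular standard complex Gaussians, the Laguerre polynomials satisfy
$$\mathbb E\,\mathcal L_\ell(|X|^2)\mathcal L_{\ell'}(|X'|^2)=\mathbf 1_{\ell=\ell'}\,|\mathbb EX\overline{X'}|^{2\ell}. \tag{15}$$

### Step 1: The hidden support

Identify $\Gamma=\mathbb Z_{n/4}\times\mathbb Z_n$ with the pixels having $0\le t_1<n/4$. Its characters are

$$\chi_\zeta(t)=e^{-2\pi i(4\zeta_1t_1+\zeta_2t_2)/n},\qquad \zeta\in\Gamma.$$

Draw a pool of independent uniform points of $\Gamma$. It consists of a family $S_0$ of $s/4$ points and $k$ blocks of $k$ points each, so it has at most $m^2$ points.

Let $J$ select one point uniformly from each block. Let $\pi$ put weight $4\omega/s$ on each point of $S_0$ and $(1-\omega)/k$ on each point of $J$. Define $R_J(\zeta)=\sum_t\pi_t\chi_\zeta(t)$, and call $J$ *good* if $|R_J(\zeta)|\le\rho$ for all $\zeta\ne0$.

The squared weights sum to at most $5m^{-1/2}$. By Hoeffding's inequality, over the choice of both the pool and $J$,

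$$\Pr\{J\text{ is not good}\}\le4N\exp(-m^{1/10}/20)=o(1).$$

A fixed nonzero integer relation $\sum_tc_t\,t=0$ with $\sum_t|c_t|\le4L$ holds in the pool with probability at most $(4L)^2/|\Gamma|$. There are at most $(3m^2)^{280}$ such relations, while $|\Gamma|\ge m^{600}/4$.

We may therefore fix a pool that has no such relation and for which $J$ is good with probability $1-o(1)$. In particular, its points are distinct.

### Step 2: The hidden image

Let $Z_t$ be independent standard circular complex Gaussians. For $t\in S_0\cup J$ and $\ell=0,1,2,3$, define

$$w\big(t+(\ell n/4,0)\big)=\operatorname{Re}\big(i^\ell\sqrt{\pi_t}\,Z_t\,e^{2\pi it_1/n}\big),$$

and set $w=0$ elsewhere. Let $S$ consist of the four translates of $S_0$. This is the Gaussian law in part (a).

Write $\hat w(\xi)=\sum_tw(t)e^{-2\pi i\langle\xi,t\rangle/n}$. Summing over $\ell$ shows that $\hat w(\xi)=0$ when $\xi_1$ is even, and that

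$$\hat w(4\zeta_1+1,\zeta_2)=2X(\zeta),\qquad X(\zeta)=\sum_t\sqrt{\pi_t}\,Z_t\,\chi_\zeta(t).$$

The remaining values follow from $\hat w(-\xi)=\overline{\hat w(\xi)}$. Given $J$, the field $X$ is a stationary circular Gaussian field with covariance $R_J$.

### Step 3: The mask

The generating function of the Laguerre polynomials gives

$$g(\zeta):=\frac{1+\delta}{\delta}\,e^{-|X(\zeta)|^2/\delta}=\sum_{\ell\ge0}(1+\delta)^{-\ell}\mathcal L_\ell(|X(\zeta)|^2).$$

Let $\bar g=\mathbb E_\zeta g(\zeta)$, where $\mathbb E_\zeta$ is the uniform average over $\Gamma$. For good $J$, (15) shows that $\bar g$ has mean $1$ and variance at most $2\rho^2+1/(\delta|\Gamma|)=o(1)$.

Condition $w$ on the event that $J$ is good and $\bar g\ge1/2$. This event has probability $1-o(1)$, which proves (a).

Given $w$, draw the $m$ frequencies independently, with the following density relative to the uniform law:

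$$f_w(\xi)=\begin{cases}1,&\xi_1\text{ even},\\ g(\zeta)/\bar g,&\xi=\pm(4\zeta_1+1,\zeta_2).\end{cases}$$

Then $\mathbb E[\|Mw\|^2\mid w]\le4\,\mathbb E_\zeta\big[|X(\zeta)|^2g(\zeta)\big]$. Before conditioning, $|X(\zeta)|^2g(\zeta)$ has expectation $\delta/(1+\delta)$. Conditioning costs at most a factor of $2$, which proves (b).

### Step 4: Reduction to an overlap

We use the usual orthogonal decomposition of the likelihood ratio (Brennan et al. 2021). Its projection onto functions of coordinate degree at most $D$ is

$$\sum_{|I|\le D}\mathbb E_w\prod_{a\in I}\big(f_w(\xi_a)-1\big).$$

The summands are orthogonal. Let $w'$ be an independent copy of $w$, and put $\mathcal R=\mathbb E_\xi f_wf_{w'}-1$. The nonconstant part of the projection has squared norm

$$\sum_{d=1}^D\binom md\mathbb E\,\mathcal R^d\le\exp\big(m\|\mathcal R\|_{L^D}\big)-1.$$

By Cauchy–Schwarz, part (c) follows once $\|\mathcal R\|_{L^D}=O(m^{-1-\eta})$.

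Write $[F,F']=\mathbb E_\zeta FF'-\mathbb E_\zeta F\,\mathbb E_\zeta F'$. Then $\mathcal R=[g,g']/(2\bar g\bar g')$, so $|\mathcal R|\le2|[g,g']|$. Removing the conditioning costs a constant factor. It thus suffices to prove, under the unconditioned law, that

$$\big\|[g,g']\,\mathbf 1_{\{J,J'\text{ good}\}}\big\|_{L^D}=O(m^{-1-\eta}). \tag{16}$$

Split $g=g_{\rm lo}+g_{\rm hi}$ into the Laguerre terms with $\ell\le L$ and $\ell>L$. Then

$$[g,g']=[g_{\rm lo},g'_{\rm lo}]+[g_{\rm hi},g']+[g_{\rm lo},g'_{\rm hi}]. \tag{17}$$

### Step 5: The low-order term

Fix $J$ and $J'$. By stationarity, the Fourier coefficients of $g_{\rm lo}$ at nonzero $j\in\Gamma$ are centered and uncorrelated. By (15), the coefficient at $j$ has variance

$$\sum_{\ell=1}^L(1+\delta)^{-2\ell}\Pr\Big\{\sum_{i\le\ell}(t_i-\tilde t_i)=j\Big\},$$

where the $t_i$ and $\tilde t_i$ are independent with law $\pi$. Parseval's identity and independence now give

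$$\mathbb E[g_{\rm lo},g'_{\rm lo}]^2\le\sum_{\ell,\ell'=1}^L\Pr\Big\{\sum_{i\le\ell}(t_i-\tilde t_i)=\sum_{i\le\ell'}(t'_i-\tilde t'_i)\ne0\Big\},$$

where the primed points have law $\pi'$.

The pool has no short relation, so on this event the two sides agree as formal sums. That formal sum is nonzero and its coefficients total zero. It therefore has both a positive and a negative coefficient. Hence some $t_i$ equals some $t'_{i'}$, and some $\tilde t_i$ equals some $\tilde t'_{i'}$.

These two events are independent, and each has probability at most $L^2\langle\pi,\pi'\rangle$. Thus

$$\|[g_{\rm lo},g'_{\rm lo}]\|_{L^2}\le L^3\langle\pi,\pi'\rangle,\qquad \langle\pi,\pi'\rangle\le\frac{4\omega^2}s+\frac{|J\cap J'|}{k^2}\le\frac{4+|J\cap J'|}{m^{1+2\eta}}.$$

The bracket is a Gaussian polynomial of degree at most $4L$, so passing to $L^D$ costs a factor of at most $D^{2L}$. Also, $|J\cap J'|$ is binomial with parameters $(k,1/k)$ and has $L^D$ norm $O(D)$. Averaging over $J$ and $J'$ gives

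$$\|[g_{\rm lo},g'_{\rm lo}]\|_{L^D}=O(D^{2L+1}m^{-1-2\eta})=O(m^{-1-\eta}).$$

### Step 6: The high-order terms

We prove a variant of the moment bounds of Taqqu (1977) for functions of high Hermite rank. Fix good $J$ and $J'$. We have $\|g_{\rm lo}(\zeta)\|_{L^D}\le2D^L\le2m$ and $0<g\le2m^4$. Hence $\|g_{\rm hi}(\zeta)\|_{L^D}\le4m^4$.

Each of the last two terms of (17) has the form $\mathbb E_\zeta F(\zeta)g_{\rm hi}(\zeta)$, possibly with the two copies exchanged. Here $F$ is independent of $g_{\rm hi}$, and $\|F(\zeta)\|_{L^D}\le4m^4$. By Hölder's inequality, the $D$th moment of this term is at most

$$(4m^4)^D\,\mathbb E_{\zeta_1,\dots,\zeta_D}\Big|\mathbb E\prod_{i=1}^Dg_{\rm hi}(\zeta_i)\Big|. \tag{18}$$

Fix a tuple $(\zeta_i)$, and let $X_1,\dots,X_r$ be the values of the field at its distinct points. Their covariance is $I+H$, where $H$ has zero diagonal and $\|H\|\le\theta:=D\rho<1$. We can therefore write

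$$X_j=\sqrt\theta\,Y_j+\sqrt{1-\theta}\,Y'_j.$$

Here $Y$ is circular Gaussian with covariance $I+H/\theta$, so each $Y_j$ is standard. The $Y'_j$ are standard and independent of each other and of $Y$.

Averaging over $Y'_j$ applies the Ornstein–Uhlenbeck operator $\mathsf T$ to the factor containing $X_j$. This operator contracts every $L^q$ norm and multiplies $\mathcal L_\ell(|\cdot|^2)$ by $\theta^\ell$. In particular,

$$\|\mathsf Tg_{\rm hi}\|_{L^D}\le\sum_{\ell>L}(\theta D)^\ell\le2m^{-7}.$$

Let $b$ be the number of indices $i$ whose value $\zeta_i$ occurs more than once in the tuple. Apply Hölder's inequality in $Y$, with exponent $D/h$ at a point of multiplicity $h$. This gives

$$\Big|\mathbb E\prod_ig_{\rm hi}(\zeta_i)\Big|\le(2m^{-7})^{D-b}(4m^4)^b.$$

At least $b/2$ indices must repeat an earlier value. A given value of $b$ therefore has probability at most $2^D(D/|\Gamma|)^{b/2}$. Summing over $b$, the $D$th root of (18) is at most

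$$8m^4\Big(2m^{-7}+4m^4\sqrt{D/|\Gamma|}\Big)=O(m^{-3}).$$

Together with Step 5, this proves (16) and completes the proof of Proposition 3. ∎
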